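\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calK}{\mathcal{K}}

\title{Data rate limitations for higher-order plants\\ with uncertain control inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the data rate needed to stabilize an autoregressive plant whose input
coefficient varies arbitrarily in $[1-\delta,1+\delta]$.
The other coefficients are known, no pole is on the unit circle, and a lossless
channel carries one of $N$ symbols per step.
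Encoders and controllers are arbitrary causal maps.
Stabilization is possible exactly when the margin $\eta=1-\delta M$ is positive,
where $M$ is the modulus of the product of the unstable poles
$\lambda_1,\dots,\lambda_n$.
For scalar plants, Okano and Ishii obtained a rate growing as $\log\log(1/\eta)$.
We show that this behavior is exceptional.
Suppose that $\sum_i\lambda_i\neq\sum_i1/\lambda_i$.
For $n\geq3$, the minimum rate is $\frac13\log(1/\eta)+O(1)$, apart from finitely
many sets of unstable poles for each $n$ and $M$.
For $n=2$, its ratio to $\log(1/\eta)$ has upper limit $\frac12-\frac1{2\mu}$,
where $\mu$ is the irrationality exponent of an explicit function of the poles,
and the ratio tends to $\frac14$ for almost all poles.
Consequently, no formula built from algebraic operations, exponentials, and
logarithms gives the minimum rate of second-order plants, even up to a constant
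factor.
\end{abstract}

\section{Introduction}
This paper asks how many bits per sample a controller needs when it does not know
how strongly its input acts on the plant.
For a known linear plant, the critical data rate is $\log M$, where $M$ is the
modulus of the product of the unstable poles \cite{Tatikonda,Nair}.
The order of the plant and the positions of the individual poles play no further
role, so the scalar case already shows the general answer.

Less is known under uncertainty.
Sufficient rates are given in \cite{Phat,Martins}.
Plants with a random gain are studied under a rate constraint in \cite{Kostina},
random actuation is treated as a limitation in itself in \cite{Ranade}, and an
entropy for set invariance of uncertain systems is developed in \cite{Tomar}.
For autoregressive plants with interval state coefficients, Okano and Ishii
\cite{OkanoA,OkanoB} derived necessary conditions and sufficient conditions
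within a structured class of encoders and controllers.

The closest work is their paper \cite{Okano}, which lets the input coefficient
vary as well.
Its scalar result, specialized to a known pole of modulus $M$, an input
coefficient in $[1-\delta,1+\delta]$, and no packet losses, requires the number of
symbols to satisfy
\begin{align}
 N>\frac{2\log(1/\eta)}{\log\{(1+\delta)/(1-\delta)\}},\qquad
 \eta:=1-\delta M>0.\label{scalar}
\end{align}
The bound is attained, for even $N$, by a quantizer that is finest near the ends
of its range.
For higher orders, \cite{Okano} gives a sufficient test and no necessary
condition.
Two questions remain.
Is uncertainty in the actuator as cheap for general plants as \eqref{scalar}
suggests?
Is there a formula like \eqref{scalar} for them?

We answer both in the negative.
We consider plants with known state coefficients and no poles on the unit circle,
a lossless channel with a fixed alphabet, and all causal encoders and controllers.
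Suppose that the $n$ unstable poles satisfy $\sum_i\lambda_i\neq\sum_i1/\lambda_i$.
The poles define a group $\Gamma$ of orthogonal matrices, and the least $N$ behaves
as follows as $\eta\to0$.
\begin{center}
\begin{tabular}{lll}
\hline
Plant & Least number of symbols & \\ \hline
$\Gamma$ finite, including $n=1$ & $O(\log(1/\eta))$ & Theorem~\ref{th,all}\\
$n=2$, almost all poles & $\eta^{-1/4+o(1)}$ & Theorem~\ref{th,two}\\
$n\geq3$, $\Gamma$ infinite & $\Theta(\eta^{-1/3})$ & Theorem~\ref{th,high}\\ \hline
\end{tabular}
\end{center}
For each $n\geq3$ and $M$, only finitely many such sets of poles have a finite
group.
For $n=2$, we find the upper growth exponent for every such pair of poles.
It depends on Diophantine approximation, which rules out a closed formula
(Corollary~\ref{cor,formula}).

The threshold $\delta M<1$ is not our contribution.
It is the condition for quadratic stabilization under sector uncertainty
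\cite{EliaMitter,FuXie}, and its necessity follows from a familiar mean square
argument (cf.\ \cite{Elia}).
It is caused by time variation, since compact families of constant stabilizable
plants can be stabilized by nonlinear dynamic state feedback \cite{Shakouri}.

The main difficulty is that the estimation sets of a general encoder have no
manageable description, as \cite{Okano} points out.
We work instead with the support function of the set of all closed-loop states.
It satisfies linear inequalities along a random walk on $\Gamma$, and these give
the lower bounds.
For the upper bounds, we build nonquadratic Lyapunov functions from the same
random walk.
A small correction of the input turns their average decrease into a decrease for
every value of the input coefficient.

Section~\ref{sec,setup} formulates the problem and defines $\Gamma$.
Section~\ref{sec,general} develops the bounds common to all orders.
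Plants with two unstable poles are treated in Section~\ref{sec,two} and those with
more in Section~\ref{sec,high}.
Section~\ref{sec,concl} concludes, and the Appendix proves a mixing estimate.

\emph{Notations:}
Logarithms are to base two, and $|\cdot|$ is the Euclidean norm.
The letters $c$ and $C$ denote positive constants that may change from line to
line.
They may depend on the nominal plant, but never on $\eta$ or $N$.
Integrals over the unit sphere are taken with the uniform probability measure.

\section{Problem setup}\label{sec,setup}
The plant is
\begin{align}
 y_{k+1}=a_1y_k+\cdots+a_my_{k-m+1}+b_ku_k,\qquad
 b_k\in[1-\delta,1+\delta],\label{AR}
\end{align}
where $0\leq\delta<1$, the $a_i$ are known, and the sequence $\{b_k\}$ is unknown.
The initial vector $(y_0,\dots,y_{-m+1})$ lies in a known bounded set with
nonempty interior.
We assume throughout that $z^m-a_1z^{m-1}-\cdots-a_m$ has no roots on the unit
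circle and has $n\geq1$ roots $\lambda_1,\dots,\lambda_n$ outside it, counted with
multiplicity.
Let
\begin{align*}
 M:=\prod_{i=1}^n|\lambda_i|,\qquad \eta:=1-\delta M,\qquad
 \chi:=\frac{\sum_{i=1}^n(\lambda_i-1/\lambda_i)}{M-1/M}.
\end{align*}
At time $k$, the encoder sends a symbol $s_k\in\{1,\dots,N\}$, which may be any
function of $y_0,\dots,y_k$.
The input $u_k$ may be any function of $s_0,\dots,s_k$.

\begin{defn}
The plant is \emph{stabilizable with $N$ symbols} if some encoder and controller
achieve $\sup|y_k|\to0$ as $k\to\infty$, where the supremum is over all initial
vectors and all sequences $\{b_k\}$.
The least such $N$ is denoted by $N(\delta)$, with $N(\delta)=\infty$ if there is
none.
The \emph{minimum data rate} is $R(\delta):=\log N(\delta)$.
\end{defn}

The function $N(\delta)$ is nondecreasing, so upper bounds need to be proved only
for small $\eta$.

In suitable coordinates, the unstable part of \eqref{AR} is a scalar plant
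followed by an orthogonal map.
Given an orthogonal matrix $U$ and a unit vector $e\in\R^n$, write
\begin{align*}
 \bar x:=e^Tx,\qquad x^\perp:=x-\bar xe,\qquad
 x[\xi]:=U(x^\perp+\xi e)\quad(x\in\R^n,\ \xi\in\R).
\end{align*}

\begin{lem}\label{lem,normal}
The unstable modes of \eqref{AR} have coordinates $x_k\in\R^n$ in which
\begin{align}
 x_{k+1}=x_k[M\bar x_k+b_ku_k].\label{normal}
\end{align}
Here $e,Ue,\dots,U^{n-1}e$ span $\R^n$, and $e^TUe=\chi$.
\end{lem}

\begin{proof}
Let $(A,B)$ be the unstable part of the companion realization, which is
controllable.
Choose coordinates in which $\sum_{j\geq1}A^{-j}BB^T(A^{-j})^T=I$.
Then $AA^T=I+BB^T$, and determinants give $1+|B|^2=M^2$.
The polar decomposition of $A$ is therefore $A=U\{I+(M-1)ee^T\}$ with $U$
orthogonal and $Ue=B/|B|$.
Dividing the state by $|B|$ gives \eqref{normal}.
Since $U=A-(M-1)Uee^T$ arises from $A$ by state feedback, $(U,Ue)$ is
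controllable.
Finally, $\tr A-\tr A^{-1}=(M-1/M)e^TUe$.
\end{proof}

If the plant is stabilized, then $x_k$ is uniformly bounded and tends to zero.
Conversely, if $x_k$ and $u_k$ tend to zero uniformly, so do the stable modes and
$y_k$.
The encoder knows $x_k$ from time $m-1$ on, and our schemes apply zero input until
then.

If $u=-M\bar x+r$, the extreme coefficients $b=1\mp\delta$ take $x$ to
$x[\xi_\pm]$, where
\begin{align}
 \xi_\pm=\pm(1-\eta)\bar x+(1\mp\delta)r.\label{ends}
\end{align}
For $\eta=r=0$, these successors are $U_\pm x$ with
\begin{align*}
 U_+:=U,\qquad U_-:=U(I-2ee^T).
\end{align*}
Let $\Gamma$ be the group generated by $U_+$ and $U_-$.
Groups generated by two matrices that differ by a reflection are known from the
monodromy of hypergeometric equations \cite{BH}.
For a function $f$, define
\begin{align*}
 Pf(x):=p_+f(U_+x)+p_-f(U_-x),\qquad p_\pm:=\tfrac12(1\pm1/M).
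\end{align*}
This is the transition operator of a random walk.
It serves only in the analysis; the control problem is deterministic.

\section{Bounds for plants of any order}\label{sec,general}
\begin{thm}\label{th,all}
We have $N(\delta)<\infty$ if and only if $\eta>0$, and then
$N(\delta)\leq C\eta^{-1/2}$.
If $\Gamma$ is finite, then $N(\delta)\leq C\log(2/\eta)$.
\end{thm}

For $n=1$ we have $\Gamma=\{\pm1\}$, so the last bound has the order of
\eqref{scalar}.
Theorem~\ref{th,two} will show that the exponent $1/2$ cannot be lowered in
general.

All our upper bounds use the quantizer of Section~\ref{sec,quant} and the control
law of Section~\ref{sec,law}, where Theorem~\ref{th,all} is proved.
Section~\ref{sec,nec} gives the inequalities behind the lower bounds.

\subsection{The quantizer associated with a Lyapunov function}\label{sec,quant}
We make each cell proportional in width to the decrease of a Lyapunov function on
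it.
This extends the idea of the nonuniform quantizer in \cite{Okano}.
The range is scaled as in \cite{BL}.

\begin{lem}\label{lem,coder}
Let $\eta>0$ and $L\geq1$.
Let $W:\R^n\to\R$ be $L$-Lipschitz and positively homogeneous of degree one, with
$W(x)\geq|x|/L$.
Suppose that each unit vector $x$ has an input $u(x)$, $|u(x)|\leq L$, such that
\begin{align*}
 D(x,\xi):=W(x)^2-W(x[\xi])^2\geq\eta/L
 \quad\text{for all }\xi\in I(x):=\{M\bar x+bu(x):|b-1|\leq\delta\}.
\end{align*}
Then, with $C$ depending only on the nominal plant and $L$,
\begin{align}
 N(\delta)\leq C\left\{\log\frac2\eta
 +\sup_{|x|=1}\int_{I(x)}\frac{d\xi}{D(x,\xi)}\right\}.\label{count}
\end{align}
\end{lem}

\begin{proof}
Extend $u(x)$ and $I(x)$ to all $x$ by positive homogeneity, and put
$\Delta(x,\xi):=W(x)-W(x[\xi])$.
For unit $x$ we have $\Delta\geq D/(2L)$ on $I(x)$.
Hence $\Delta(x,\xi)\geq c\eta W(x)$ for all $x$ and $\xi\in I(x)$.
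The integral of $1/\Delta$ over $I(x)$ is unchanged when $x$ is scaled.

The matrix $A_0:=U(I-ee^T)$ has norm at most one.
An eigenvector with an eigenvalue of modulus one would be an eigenvector of $U$
orthogonal to $e$, which Lemma~\ref{lem,normal} excludes.
Thus $|x|_*:=\sum_{j\geq0}|A_0^jx|$ is a norm with $|A_0x|_*=|x|_*-|x|$.

Both sides keep an estimate $\hat x_k$, initially zero, and the controller applies
$u_k=u(\hat x_k)$.
With $\tilde x_k:=x_k-\hat x_k$ and $K:=(L+1)M+1$, we maintain
\begin{align}
 E_k:=W(\hat x_k)+K|\tilde x_k|_*\leq\sigma_k\label{inv}
\end{align}
for a sequence $\sigma_k>0$ known in advance.
Its first value is chosen large enough for the initial set.

At time $k+1$, the encoder knows $\zeta:=e^TU^Tx_{k+1}=M\bar x_k+b_ku_k$, and
\eqref{inv} gives $|\zeta|\leq C_1\sigma_k$.
Let $\xi=\xi(\zeta)$ be the point of $I(\hat x_k)$ nearest to $\zeta$.
The function
\begin{align*}
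 \rho(\zeta):=\Delta(\hat x_k,\xi)+|\zeta-\xi|+\eta\sigma_k
\end{align*}
is $L$-Lipschitz and known to both sides.
For a constant $\theta\leq1/(2L)$, define cell boundaries by
$\zeta_0=-C_1\sigma_k$ and $\zeta_{i+1}=\zeta_i+\theta\rho(\zeta_i)$.
On the $i$th cell, $\rho$ lies between $\rho(\zeta_i)/2$ and $3\rho(\zeta_i)/2$.
Each cell therefore contributes at least $2\theta/3$ to the integral of $1/\rho$.
The part of $[-C_1\sigma_k,C_1\sigma_k]$ outside $I(\hat x_k)$ contributes at most
$C\log(2/\eta)$, so the number of cells is bounded as in \eqref{count}.

The encoder sends the index of the cell containing $\zeta$.
Its left boundary $\hat\zeta$ satisfies $|\zeta-\hat\zeta|\leq2\theta\rho(\zeta)$.
Set $\hat x_{k+1}:=\hat x_k[\hat\zeta]$, so that
$\tilde x_{k+1}=A_0\tilde x_k+(\zeta-\hat\zeta)Ue$.
Let $\theta':=2\theta(L+K|Ue|_*)$.
Since $|\zeta-\xi|\leq M|\tilde x_k|$, we obtain for $\theta'\leq1/2$
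\begin{align*}
 E_{k+1}&\leq E_k-\Delta(\hat x_k,\xi)+LM|\tilde x_k|-K|\tilde x_k|
   +\theta'\rho(\zeta)\\
 &\leq E_k-\tfrac12\Delta(\hat x_k,\xi)-|\tilde x_k|+\theta'\eta\sigma_k
 \leq(1-c_1\eta)E_k+\theta'\eta\sigma_k,
\end{align*}
where $c_1\in(0,1]$ does not depend on $\theta$.
Choose $\theta$ so that $\theta'\leq c_1/2$.
Then \eqref{inv} is preserved with $\sigma_{k+1}:=(1-c_1\eta/2)\sigma_k$, and
$x_k,u_k\to0$ uniformly.
\end{proof}

\subsection{The control law}\label{sec,law}
The correction $r$ in \eqref{ends} enlarges one extreme successor and shrinks the
other.
We choose it so that a Lyapunov function takes nearly the same value at both,
namely its average under $P$.
This is the mechanism of hedging in the binomial market model \cite{CRR}, with
$p_\pm$ as the risk-neutral probabilities.

We first need an auxiliary quadratic form.
A subspace invariant under $I-2ee^T$ either contains $e$ or is orthogonal to it.
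By Lemma~\ref{lem,normal}, $\Gamma$ is therefore irreducible, and its invariant
quadratic forms are the multiples of $|x|^2$.
On quadratic forms, $P$ is an average of two isometries of the Frobenius norm, so
a form fixed by $P$ is $\Gamma$-invariant.
Hence $P-I$ is invertible on the forms of trace zero, and there is a form $Q$ with
\begin{align}
 PQ(x)-Q(x)=2\bar x^2-2|x|^2/n.\label{Q}
\end{align}
For a function $f$, put $\partial f(x):=\{f(U_+x)-f(U_-x)\}/\bar x$, with
$\partial f(x):=0$ if $\bar x=0$.

\begin{lem}\label{lem,law}
There are constants $\ell_0>0$ and $C_0\geq1$ with the following property.
Let $0<\eta\leq\ell\leq\ell_0$.
Let $\Phi$ be positively homogeneous of degree two and $\ell$-Lipschitz on the
ball of radius two, and let $W^2:=|x|^2+\Phi+\eta Q$.
For a unit vector $x$, set
\begin{align*}
 u(x)&:=-M\bar x-\tfrac14\partial(\Phi+\eta Q)(x),\\
 S(x)&:=\Phi(x)-P\Phi(x)+\eta/n-C_0\ell|\partial\Phi(x)|.
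\end{align*}
Let $\xi\in I(x)$, and let $d$ be its distance to the nearer endpoint of $I(x)$.
Then $|\xi|\leq|\bar x|+C_0\ell$, and the following hold.
\begin{itemize}
\item[(a)] $D(x,\xi)\geq S(x)-2\ell^2$.
\item[(b)] If $|\bar x|\geq C_0\ell$, then $D(x,\xi)\geq S(x)+|\bar x|d/8$.
\item[(c)] If $\partial\Phi(x)=0$ and $\Phi(x[\xi])+\xi^2/4-\kappa|\xi|$ is convex
 on $I(x)$ for some $\kappa\geq0$, then
 $D(x,\xi)\geq S(x)+d^2/2+\kappa\max\{d-C_0\eta,0\}$.
\end{itemize}
\end{lem}

For small $\ell_0$, these $W$ and $u$ satisfy the size and Lipschitz conditions of
Lemma~\ref{lem,coder} with a fixed $L$.

\begin{proof}
Put $\Psi:=\Phi+\eta Q$ and $r:=-\partial\Psi(x)/4$.
We have $|\partial\Phi(x)|\leq2\ell$ and
$|r|\leq|\partial\Phi(x)|/4+C\eta\leq C\ell$.
The endpoints of $I(x)$ are given by \eqref{ends}, which proves the bound on
$|\xi|$.
Since $1\mp\delta=2p_\mp+O(\eta)$,
\begin{align*}
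 \xi_\pm^2&=(1-2\eta)\bar x^2\pm4p_\mp\bar xr+O(\eta^2+r^2),\\
 \Psi(x[\xi_\pm])&=\Psi(U_\pm x)+O(\ell\eta+\ell|r|)
 =P\Psi(x)\mp4p_\mp\bar xr+O(\ell\eta+\ell|r|).
\end{align*}
The terms in $\bar xr$ cancel in
$W(x[\xi_\pm])^2=1-\bar x^2+\xi_\pm^2+\Psi(x[\xi_\pm])$.
By \eqref{Q},
\begin{align*}
 D(x,\xi_\pm)=\Phi(x)-P\Phi(x)+2\eta/n+O(\ell\eta+\ell|\partial\Phi(x)|)\geq S(x)
\end{align*}
when $\ell_0$ is small and $C_0$ is large.

It remains to compare $\xi\mapsto W(x[\xi])^2$ with its chord over $I(x)$.
Let $|I|$ be the length of this interval.
A quadratic with leading coefficient at least $1/2$ lies below its chord by at
least $d|I|/4\geq d^2/2$.
This applies to $\xi^2+\eta Q(x[\xi])$.
The term $\Phi(x[\xi])$ exceeds its chord by at most $2\ell d$.
Now (a) follows from $d^2/2-2\ell d\geq-2\ell^2$.
In case (b), we have $|I|\geq|\bar x|$ and $2\ell\leq|\bar x|/8$ for large $C_0$,
which gives the claim.

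In case (c), $W(x[\xi])^2$ is the sum of the quadratic
$3\xi^2/4+\eta Q(x[\xi])$, a convex function, and $\kappa|\xi|$.
Here $r=O(\eta)$, so $\xi_\pm=\pm\bar x+O(\eta)$.
The chord of $|\xi|$ is thus at least $|\bar x|-C\eta$, while
$|\xi|\leq|\bar x|+C\eta-d$.
Together with the convexity of $|\xi|$, this proves (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th,all}]
(Necessity)
It suffices to consider $\eta=0$.
Then \eqref{ends} gives $p_+\xi_+^2+p_-\xi_-^2\geq\bar x^2$ for every $r$.
Whatever the input, one of the extreme coefficients yields $|x_{k+1}|\geq|x_k|$.
Hence no scheme is stabilizing.

(Sufficiency)
Take $\Phi=0$ and $\ell=\eta$.
Lemma~\ref{lem,law}(c) gives $D\geq\eta/n+d^2/2$, and \eqref{count} gives
$N(\delta)\leq C\eta^{-1/2}$.

If $\Gamma$ is finite, then $|x|_\Gamma:=\sum_{G\in\Gamma}|e^TGx|$ is an invariant
norm.
Take $\Phi:=\theta|x|_\Gamma^2$ with a constant $\theta>0$ so small that we may use
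$\ell=\min\{\ell_0,1/(2C_0)\}$.
Then $\partial\Phi=0$ and $S=\eta/n$.
For $|\bar x|\geq1/2$, part (b) gives $D\geq c(\eta+d)$.
For $|\bar x|<1/2$, the function $f(\xi):=|x^\perp+\xi e|_\Gamma$ is the sum of
$|\xi|$ and a convex function, and $f\geq c_2>0$.
Therefore
\begin{align*}
 f^2-2c_2|\xi|=(f-c_2)^2+2c_2(f-|\xi|)-c_2^2
\end{align*}
is convex, and part (c) again gives $D\geq c(\eta+d)$.
The integral in \eqref{count} is at most $C\log(2/\eta)$.
\end{proof}

\subsection{A necessary condition for arbitrary encoders}\label{sec,nec}
\begin{lem}\label{lem,dual}
Let $\chi\neq0$ and $0<\eta\leq1/2$, and put $c_0:=(M-1)(1-M^{-2})|\chi|/2$.
If the plant is stabilizable with $N$ symbols, there is a seminorm $h$ on $\R^n$
with $\max_{|v|=1}h(v)=1$ such that, for all unit vectors $v$,
\begin{align}
 h(v)&\leq Ph(v)+2\eta,\label{sub}\\
 h(v)&\leq\frac1Mh(Uv)+\Bigl(1-\frac1M\Bigr)Ph(Uv^\perp)+2\eta
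 \qquad\text{if }|\bar v|\leq\frac{c_0}N|e^TUv^\perp|.\label{proj}
\end{align}
\end{lem}

The data rate enters only through \eqref{proj}.
Within distance of order $1/N$ of the hyperplane $e^\perp$, the vector $v$ may be
replaced, with weight $1-1/M$, by its shorter projection $v^\perp$.

\begin{proof}
Let $X$ be the set of all states $x_k$ that occur in the closed loop, over all
times, initial vectors, and coefficient sequences.
It is bounded and contains a nonzero point.
Rescale states and inputs so that $\sup_{x\in X}|x|=1$, and put
$h(v):=\sup_{x\in X}|v^Tx|$.

Suppose that $x\in X$ occurs with the input $u=-M\bar x+r$.
Then $x[\xi_\pm]\in X$, and \eqref{ends} gives
\begin{align*}
 (U_\pm z)^Tx[\xi_\pm]=z^Tx-\eta\bar z\bar x\pm(1\mp\delta)\bar zr .
\end{align*}
Let $x^+,x^-\in X$ occur with corrections $r^+,r^-$, and let $|z|\leq1$.
Use the upper sign for $x^+$ and the lower sign for $x^-$, and add with the weights
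$(1\pm\delta)/2$.
These weights differ from $p_\pm$ by $\eta/(2M)$, so
\begin{align}
 Ph(z)+2\eta\geq\frac{1+\delta}2z^Tx^++\frac{1-\delta}2z^Tx^-
 +\frac{1-\delta^2}2\bar z(r^+-r^-).\label{pair}
\end{align}
Taking $(x^+,r^+)=(x^-,r^-)$ and $z=\pm v$ proves \eqref{sub}.

Next, fix a history up to time $k$ with $x_k=x$ and $u_k=u$.
Continue it with $N+1$ equally spaced values of $b_k$ from $1-\delta$ to
$1+\delta$.
Two of them produce the same symbol $s_{k+1}$, and hence the same input $u_{k+1}$.
Call the resulting states $x^+$ and $x^-$.
They differ by a multiple of $Ue$ of length at least $2\delta|u|/N$.
Since $e^TUe=\chi$,
\begin{align*}
 |r^+-r^-|\geq2\delta M|\chi||u|/N\geq|\chi||u|/N.
\end{align*}
Put $z:=Uv^\perp$, so that $z^Tx^\pm=(v^\perp)^Tx$.
Label the two states so that $\bar z(r^+-r^-)\geq0$.
Under the condition in \eqref{proj}, inequality \eqref{pair} yields
\begin{align}
 Ph(Uv^\perp)+2\eta\geq(v^\perp)^Tx+\frac{|\bar v||u|}{M-1}.\label{gain}
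\end{align}
The successor $x^\circ:=x[M\bar x+u]$, obtained for $b_k=1$, is also in $X$, and
\begin{align*}
 v^Tx=\frac1M(Uv)^Tx^\circ
 +\Bigl(1-\frac1M\Bigr)\Bigl\{(v^\perp)^Tx-\frac{\bar vu}{M-1}\Bigr\}.
\end{align*}
Bound the first term by $h(Uv)/M$ and the second by \eqref{gain}.
Doing the same for $-v$ and taking the supremum over $x$ proves \eqref{proj}.
\end{proof}

\section{Plants with two unstable poles}\label{sec,two}
Let $n=2$ and $\lambda_1+\lambda_2\neq0$, which is equivalent to $\chi\neq0$.
By Lemma~\ref{lem,normal}, $|\chi|<1$.
Define $\varphi\in(0,\pi/2)$ by
\begin{align*}
 \cos\varphi=|\chi|=\frac{|\lambda_1+\lambda_2|}{|1+\lambda_1\lambda_2|}.
\end{align*}
Write $\|\psi\|$ for the distance from $\psi$ to $\pi\Z$.
If $\varphi/\pi$ is irrational, its \emph{irrationality exponent}
$\mu\in[2,\infty]$ is the supremum of the numbers $\nu$ such that
$\|q\varphi\|<q^{1-\nu}$ for infinitely many positive integers $q$.
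If it is rational, we set $\mu=1$, as usual.

\begin{thm}\label{th,two}
Let $n=2$ and $\lambda_1+\lambda_2\neq0$. Then
\begin{align}
 \limsup_{\delta\uparrow1/M}\frac{R(\delta)}{\log(1/\eta)}
 =\frac12-\frac1{2\mu}.\label{limsup}
\end{align}
If $\varphi/\pi$ is irrational, the lower limit is at least $1/(2\mu)$.
In particular, $N(\delta)=\eta^{-1/4+o(1)}$ when $\mu=2$, which holds for almost
every $\varphi$.
\end{thm}

For example, consider the plants
\begin{align}
 y_{k+1}=ay_k-My_{k-1}+b_ku_k,\qquad M>1,\quad0<a<M+1.\label{family}
\end{align}
Both poles are unstable, and $\cos\varphi=a/(M+1)$.
Take $M=3$.
For $a=2$ we have $\varphi=\pi/3$, and $O(\log(1/\eta))$ symbols suffice.
For $a=1$, the number $2\cos\varphi=1/2$ is not an algebraic integer, so
$\varphi/\pi$ is irrational.
At least $\eta^{-1/4+o(1)}$ symbols are then needed along a sequence of margins.
The two plants have the same critical rate without uncertainty and tolerate the
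same range of $\delta$.

Call a function a \emph{closed formula} if it is definable in the real exponential
field.
This class contains all expressions built from real constants, arithmetic
operations, exponentials, logarithms, maxima, and case distinctions by
inequalities.
It also contains spectral radii and optimal values of semidefinite programs of
fixed size.
The scalar limitation of \cite{Okano} is of this kind.

\begin{cor}\label{cor,formula}
Fix $M>1$ in \eqref{family}.
There is no closed formula $F(a,\delta)$ such that, for each $a$, the ratio
$F(a,\delta)/R(\delta)$ stays between two positive constants as
$\delta\uparrow1/M$, even if the constants may depend on $a$.
\end{cor}

\begin{proof}
The set of $a$ for which $F(a,\delta)/\log(1/\eta)\to0$ would be definable.
By Wilkie's theorem \cite{Wilkie}, it would be a finite union of points and
intervals.
By \eqref{limsup}, it is the set of $a$ with $\varphi/\pi$ rational, which is
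countably infinite.
\end{proof}

We now prove Theorem~\ref{th,two}.
If $\varphi/\pi$ is rational, then $\Gamma$ is a finite dihedral group and
Theorem~\ref{th,all} applies.
Assume from now on that it is irrational.

Parametrize unit vectors, up to sign, as $v(\psi)$ with $\psi\in\R/\pi\Z$ and
$|e^Tv(\psi)|=|\sin\psi|$.
With a suitable orientation, one of $U_\pm$ acts as $\psi\mapsto\varphi+\psi$ and
the other as $\psi\mapsto\varphi-\psi$.
Let $p\in\{p_+,p_-\}$ be the weight of the first.
On the angles $j\varphi$, $j\in\Z$, the operator $P$ becomes the chain that moves
from $j$ to $1+j$ with probability $p$ and to $1-j$ otherwise.
For an even function $f$ on $\Z$, put
\begin{align*}
 f^\sharp(j):=f(j-1)+\alpha\{f(j)-f(j-1)\},\qquad\alpha:=\frac1{2(1-p)}>\frac12.
\end{align*}
Direct substitution gives
\begin{align}
 Pf^\sharp(j)-f^\sharp(j)&=\alpha p\{f(j+1)-2f(j)+f(j-1)\},\label{lap}\\
 f^\sharp(1+j)-f^\sharp(1-j)&=\alpha\{f(j+1)-f(j-1)\}.\label{diff}
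\end{align}

\subsection{Derivation of the lower bounds}
\begin{lem}\label{lem,q}
There are constants $c,C_2$ such that, for small $\eta$ and every integer $q\geq3$
with $\tau:=\|q\varphi\|\geq C_2q\sqrt\eta$,
\begin{align*}
 N(\delta)\geq\frac c{\tau\log(1/\eta)}.
\end{align*}
\end{lem}

\begin{proof}
Let $N=N(\delta)$, and take $h$ from Lemma~\ref{lem,dual}.
By \eqref{sub}, $1-h(U_\pm v)\leq\{1-h(v)+2\eta\}/p_-$.
A fixed number of rotations by $\varphi$, applied to a maximizer of $h$, gives a
$1/4$-dense set of angles.
Since $h$ is $1$-Lipschitz, $h\geq1/2$ on the unit circle for small $\eta$.
Put $H(j):=h(v(j\varphi))$ and $B:=PH(1)\geq1/2$.

Start the chain at $1$ and stop it on reaching $q\Z$.
Each step changes $|j|$ by one, and steps that increase $|j|$ end at positive
integers.
The chain therefore stops at $0$ or $q$.
By \eqref{lap} with $f(j)=|j|$ and optional stopping, it stops at $q$ with
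probability
\begin{align*}
 \pi_q=\frac{2\alpha-1}{q+2\alpha-2}\in[c/q,C/q].
\end{align*}
By \eqref{lap} with $f(j)=j^2$, its expected duration is at most
$C(\pi_qq^2+1)\leq Cq$.
The chain is well defined modulo $q$, so the same bound on the duration holds from
any site in $1+q\Z$.

Let $K:=\lceil\log(1/\eta)/\log M\rceil$, and suppose that $K\tau\leq c'/N$, where
$c':=\min\{1,(c_0\sin\varphi)/2\}$.
Then \eqref{proj} applies at the sites $lq$ with $|l|\leq K$, and reads
\begin{align}
 H(lq)\leq\frac1MH(1\pm lq)+\Bigl(1-\frac1M\Bigr)B\cos(l\tau)+2\eta,\label{kill}
\end{align}
with the sign determined by $U$.

Run the following process from the site $1$.
Outside $q\Z$, it follows the chain.
At a site $lq$, it stops with reward $B\cos(l\tau)$ with probability $1-1/M$, and
otherwise moves to $1\pm lq$.
After surviving $K$ such visits, it stops with reward one.
Its $i$th visit has $|l|\leq i$, so \eqref{kill} is always available.
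By \eqref{sub} and \eqref{kill}, $B$ is at most the expected reward plus $2\eta$
times the expected duration.

The expected number of visits is at most $M/(M-1)$, so the expected duration is at
most $Cq$.
With probability $(1-1/M)\pi_q$, the process stops at $q$ on its first visit.
Hence
\begin{align*}
 B\leq B\bigl\{1-(1-1/M)\pi_q(1-\cos\tau)\bigr\}+M^{-K}+C\eta q.
\end{align*}
This gives $\tau^2\leq C\eta q^2$, which is a contradiction when $C_2$ is large.
Thus $K\tau>c'/N$.
\end{proof}

Let $1<\nu<\mu$.
There are infinitely many $q$ with $\tau\leq q^{1-\nu}$.
For each of them, set $\eta:=\tau^2/(C_2q)^2$.
Then $\eta\geq c\tau^{2\nu/(\nu-1)}$, and Lemma~\ref{lem,q} gives
\begin{align*}
 N(\delta)\geq\frac{c\,\eta^{-(\nu-1)/(2\nu)}}{\log(1/\eta)}.
\end{align*}
Letting $\nu\uparrow\mu$ proves the lower bound in \eqref{limsup}.

For the lower limit, we may assume that $\mu<\infty$.
Fix $\nu>\mu$, on which constants may now depend.
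Then
\begin{align}
 \|j\varphi\|\geq cj^{1-\nu}\qquad(j\geq1).\label{dioph}
\end{align}
Let $J:=\lfloor\theta\eta^{-1/(2\nu)}\rfloor$ with a small constant $\theta$.
By Dirichlet's theorem, some $q\leq J$ has $\tau\leq\pi/J$, and $q\geq3$ for small
$\eta$.
By \eqref{dioph}, $\tau/q\geq cJ^{-\nu}\geq C_2\sqrt\eta$.
Hence $N(\delta)\geq cJ/\log(1/\eta)$ for all small $\eta$, and the lower limit is
at least $1/(2\mu)$.

\subsection{Derivation of the upper bound}
Theorem~\ref{th,all} covers $\mu=\infty$.
Otherwise fix $\nu>\mu$.
We construct a Lyapunov function with small corners at the angles $j\varphi$.
For a small constant $\theta$, let
\begin{align*}
 J:=\lceil\eta^{-1/(2\nu)}\rceil,\qquad t:=\theta J^{1-\nu},\qquad
 \kappa:=\theta t/\log J,\qquad\ell:=C_3\kappa,
\end{align*}
where $C_3$ is specified below and does not depend on $\theta$.
For small $\eta$, we have $\eta\leq\ell\leq\ell_0$.
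By \eqref{dioph}, $\|j\varphi\|\geq2t$ for $1\leq j\leq2J+1$.
The numbers $\|i\varphi\|$, $0\leq i\leq J$, are therefore $2t$-separated.
For small $\theta$, it follows that
\begin{align*}
 \beta_i:=\frac{\pi C_0\ell}{p\|i\varphi\|}\quad\text{satisfy}\quad
 \sum_{i=1}^J\beta_i\leq\frac{C\ell\log J}t\leq\frac14.
\end{align*}
Define
\begin{align*}
 \gamma_i:=\frac{\min\{i,J-i\}}{J^2}\prod_{l=1}^i\frac{1-\beta_l}{1+\beta_l}
 \quad(0\leq i\leq J),\qquad f(j):=\sum_{|j|\leq i\leq J}\gamma_i.
\end{align*}
The products lie in $[1/2,1]$.
Thus $0\leq f\leq1/4$, $f(0)=f(1)\geq1/9$, and $f(j)=0$ for $|j|\geq J$.
Moreover,
\begin{align}
 (1-\beta_i)\gamma_{i-1}-(1+\beta_i)\gamma_i\geq-J^{-2}\qquad(1\leq i\leq J).
 \label{gamma}
\end{align}
Let $\Phi$ be the even function, homogeneous of degree two, with
\begin{align*}
 \Phi(v(\psi)):=-\kappa\sum_{j=1-J}^Jf^\sharp(j)\max\{t-\|\psi-j\varphi\|,0\}.
\end{align*}
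The arcs $\|\psi-j\varphi\|<t$, $-J\leq j\leq J+1$, are disjoint, and
$|f^\sharp|\leq(1+\alpha)/4$.
Hence $\Phi$ is $C_3\kappa$-Lipschitz on the ball of radius two, with $C_3$
depending only on $\alpha$.
This specifies $C_3$.

We claim that $S(x)\geq\eta/4$ for every $x=v(\psi)$.
If $\psi$ is in none of the arcs with $|j|\leq J$, then $\Phi$ vanishes at $x$ and
at $U_\pm x$, so $S(x)=\eta/2$.
Otherwise let $\Lambda:=t-\|\psi-j\varphi\|>0$.
By \eqref{lap} and \eqref{diff},
\begin{align*}
 \Phi(x)-P\Phi(x)&=\kappa\Lambda\alpha p\{f(j+1)-2f(j)+f(j-1)\},\\
 |\bar x\,\partial\Phi(x)|&=\kappa\Lambda\alpha|f(j+1)-f(j-1)|.
\end{align*}
Both vanish if $j=0$.
If $i:=|j|\geq1$, then $|\bar x|\geq\|i\varphi\|/\pi$, and \eqref{gamma} gives
\begin{align*}
 S(x)\geq\frac\eta2+\kappa\Lambda\alpha p
 \{\gamma_{i-1}-\gamma_i-\beta_i(\gamma_{i-1}+\gamma_i)\}
 \geq\frac\eta2-\frac{\alpha\kappa t}{J^2}\geq\frac\eta4,
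\end{align*}
since $\kappa t/J^2\leq\theta^3\eta$.

If $|\bar x|\geq C_0\ell$, Lemma~\ref{lem,law}(b) now gives
$D\geq c(\eta+\kappa d)$.
Suppose that $|\bar x|<C_0\ell$.
Since $\ell/t\to0$, the angle of $x$ lies in the arc with $j=0$, so
$\partial\Phi(x)=0$.
For $\xi\in I(x)$, the angle of $x[\xi]$ lies in the arc with $j=1$.
With $\omega:=|x^\perp|\geq1/2$,
\begin{align*}
 \Phi(x[\xi])=\kappa f(0)(\omega^2+\xi^2)\{\arctan(|\xi|/\omega)-t\}.
\end{align*}
For $\xi>0$, the derivative of $(\omega^2+\xi^2)\arctan(\xi/\omega)$ is
$\omega+2\xi\arctan(\xi/\omega)$, which is increasing and at least $1/2$.
Thus $\Phi(x[\xi])+\xi^2/4-\kappa|\xi|/18$ is convex on $I(x)$, and
Lemma~\ref{lem,law}(c) again gives $D\geq c(\eta+\kappa d)$.
By \eqref{count},
\begin{align*}
 N(\delta)\leq C\kappa^{-1}\log(1/\eta)
 \leq C\eta^{-(\nu-1)/(2\nu)}\log^2(1/\eta).
\end{align*}
Letting $\nu\downarrow\mu$ completes the proof of Theorem~\ref{th,two}.\qed

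\section{Plants with three or more unstable poles}\label{sec,high}
In higher dimensions, the dependence on Diophantine approximation disappears, and
we obtain the minimum rate up to an additive constant.

\begin{thm}\label{th,high}
Let $n\geq3$ and $\chi\neq0$.
If $\Gamma$ is infinite, then for all $\delta\in[0,1/M)$,
\begin{align*}
 c\,\eta^{-1/3}\leq N(\delta)\leq C\eta^{-1/3},\qquad\text{that is,}\quad
 R(\delta)=\frac13\log\frac1{1-\delta M}+O(1).
\end{align*}
For each $n\geq3$ and $M>1$, there are only finitely many sets of unstable poles
with $\chi\neq0$ and $\Gamma$ finite.
\end{thm}

The exponent can be understood as follows.
When $|\bar x|$ is of order $t$, the uncertain coefficient moves the next state
over a distance of order $t$, but changes its squared norm only by order $t^2$.
To manage with $1/t$ cells, the controller sets aside a decrease of order $t^2$
for each visit to this slab.
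The random walk visits it with frequency of order $t$, so the margin $\eta$ must
cover $t^3$.

To make this precise, for $0<t\leq1$ and unit $x$, let
\begin{align*}
 w(x):=\frac t{\sqrt{t^2+\bar x^2}},\qquad T:=\lceil t^{-1/2}\rceil.
\end{align*}
Let $P^*$ be the adjoint of $P$ on the sphere, obtained by replacing $U_\pm$ with
$U_\pm^{-1}$.
The next lemma and the last statement of Theorem~\ref{th,high} are proved in the
Appendix.

\begin{lem}\label{lem,mix}
Let $n\geq3$, $\chi\neq0$, and $\Gamma$ be infinite.
Then for every Lipschitz function $f$ on the sphere,
\begin{align}
 \sup\Bigl|P^jf-\int f\Bigr|\leq C\exp(-cj^{1/3})\Lip(f).\label{mix}
\end{align}
Moreover, with a constant $C_4$ independent of $t$,
\begin{align}
 \sum_{j=0}^TP^jw\leq C_4,\qquad\sum_{j=0}^T(P^*)^jw\leq C_4.\label{green}
\end{align}
\end{lem}

\begin{proof}[Proof of the bounds in Theorem~\ref{th,high}]
(Necessity)
We may assume that $\eta\leq1/2$.
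Take $h$ from Lemma~\ref{lem,dual} with $N=N(\delta)$.
The vector $z:=(U^Te)^\perp$ is nonzero by Lemma~\ref{lem,normal}, and
$e^TUv^\perp=z^Tv$.
Let $t:=\theta/N$ with a small constant $\theta\leq c_0|z|/2$, and put
\begin{align*}
 \Omega:=\{v:\ |v|=1,\ t/2\leq\bar v\leq t,\ z^Tv\geq|z|/2\}.
\end{align*}
By \eqref{proj}, every $v\in\Omega$ satisfies
\begin{align}
 h(v)\leq\frac1M+\Bigl(1-\frac1M\Bigr)|v^\perp|+2\eta\leq1-ct^2+2\eta.\label{dip}
\end{align}
Let $v_0,v_1,\dots$ be the random walk with operator $P$, started at a unit vector
with $h(v_0)=1$.
There is a function $0\leq f\leq1_\Omega$ with $\Lip(f)\leq C/t$ and
$\int f\geq ct$.
For small $\theta$, \eqref{mix} therefore shows that $v_j\in\Omega$ with
probability at least $ct$ for each $j\geq T$.
The expected number of visits to $\Omega$ during $[T,2T]$ is thus at least $ctT$.
Since $1_\Omega\leq\sqrt2\,w$, the Markov property and \eqref{green} bound this
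expectation, conditioned on at least one visit, by $\sqrt2\,C_4$.
Hence a visit occurs with probability at least $ctT$.

By \eqref{sub}, $h(v_j)+2\eta j$ is a submartingale.
Stop it at the first visit to $\Omega$ in $[T,2T]$, or at $2T$ if there is none.
With \eqref{dip}, we obtain
\begin{align*}
 1\leq1-ct^3T+2\eta+4\eta T.
\end{align*}
Thus $t^3\leq C\eta$, which means $N\geq c\eta^{-1/3}$.

(Sufficiency)
Let $t:=\eta^{1/3}$ and $\calG:=\sum_{j=0}^{T-1}P^j$.
For $C^1$ functions on the sphere, define
\begin{align*}
 \|g\|_w:=\sup\frac{|g|+t|\nabla g|}w,\qquad\calK g:=\frac{w\,P\calG g}{4C_4}.
\end{align*}
Since $U_\pm$ are isometries, $|P^jg|+t|\nabla P^jg|\leq\|g\|_wP^jw$.
By \eqref{green}, both $f=\calG g$ and $f=P\calG g$ satisfy
\begin{align}
 |f|+t|\nabla f|\leq C_4\|g\|_w.\label{Gg}
\end{align}
As $t|\nabla w|\leq w$, it follows that $\|\calK g\|_w\leq\|g\|_w/2$.
The second bound in \eqref{green} gives $\int\calK g\leq\frac14\int g$ for
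$g\geq0$.
We also have $\|w^2\|_w\leq3$ and $\int w^2\leq Ct$, because $\bar x$ has a bounded
density for $n\geq3$.
Therefore $g:=\sum_{i\geq0}\calK^i(w^2)$ satisfies
\begin{align*}
 g=w^2+\calK g\geq0,\qquad\|g\|_w\leq6,\qquad\int g\leq Ct.
\end{align*}
Since $\Lip(g)\leq C/t$, \eqref{mix} gives $P^Tg\leq Ct$.

For a small constant $\theta$, let $\Phi:=\theta t^2\calG g\geq0$ on the sphere,
extended with degree two.
By \eqref{Gg}, Lemma~\ref{lem,law} applies for small $\eta$ with $\ell=C_5\theta t$,
where $C_5$ does not depend on $\theta$.
Moreover,
\begin{align*}
 \Phi-P\Phi=\theta t^2(g-P^Tg)
 \geq\theta t^2w^2+\frac{w\,P\Phi}{4C_4}-C\theta\eta.
\end{align*}
We now bound the error term in $S$, taking $\theta$ small in both cases.
If $|\bar x|\leq t$, then $w^2\geq1/2$ and
\begin{align*}
 C_0\ell|\partial\Phi|\leq2C_0\ell^2\leq\theta t^2w^2/4.
\end{align*}
If $|\bar x|>t$, then $|\partial\Phi|\leq P\Phi/(p_-|\bar x|)$ and
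$t/|\bar x|\leq\sqrt2\,w$, so
\begin{align*}
 C_0\ell|\partial\Phi|\leq C\theta\,w\,P\Phi\leq w\,P\Phi/(4C_4).
\end{align*}
Fix $\theta$ so small that, in addition, $C_0\ell\leq t$ and
\begin{align*}
 S\geq\tfrac34\theta t^2w^2+\eta/(2n).
\end{align*}

For $|\bar x|\leq t$, Lemma~\ref{lem,law}(a) gives
$D\geq\theta t^2/4+\eta/(2n)$, and $I(x)$ has length at most $4t$.
The integral in \eqref{count} is then at most $C/t$.
For $|\bar x|>t$, part (b) gives
\begin{align*}
 D\geq\frac{\theta t^4}{4\bar x^2}+\frac{|\bar x|d}8+\frac\eta{2n},
\end{align*}
and $I(x)$ has length at most $4|\bar x|$.
The integral is then at most
\begin{align*}
 \frac C{|\bar x|}\log\Bigl(1+\frac{C\bar x^4}{t^4}\Bigr)\leq\frac Ct.
\end{align*}
Lemma~\ref{lem,coder} yields $N(\delta)\leq C\eta^{-1/3}$.
\end{proof}

\section{Conclusion}\label{sec,concl}
We have studied the growth of the minimum data rate as the uncertainty in the
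input coefficient approaches the largest tolerable level.
That level depends only on the product of the unstable poles, but the rate depends
on the group they define.
Finite groups need at most the doubly logarithmic rate of the scalar case.
Typical plants need $\frac14\log(1/\eta)$ bits to leading order with two unstable
poles, and $\frac13\log(1/\eta)$ bits with more.

The constants in our bounds depend on the plant and are not computed.
Sharp growth rates for $\chi=0$ and for poles on the unit circle are not
determined here.
Nor have we treated variable-length codes, or the packet losses and uncertain
state coefficients that \cite{Okano} includes.

\appendix
\section{Proof of Lemma~\ref{lem,mix} and the finite groups}
We use the following results, for $n\geq3$.
\begin{itemize}
\item[(A)] Up to conjugacy, $O(n)$ has finitely many finite irreducible subgroups
 generated by reflections \cite{Coxeter}.
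\item[(B)] An infinite irreducible subgroup of $O(n)$ generated by reflections is
 dense \cite{EP}.
\item[(C)] Let $\omega$ be a probability measure on $O(n)$ and $\tilde\omega$ its
 image under inversion.
 Suppose that the support of $\tilde\omega*\omega$ generates a dense subgroup.
 Then there is $c>0$ such that every Lipschitz function $\phi$ on $O(n)$ with mean
 zero and $\|\phi\|_2=1$ satisfies
 \begin{align*}
  \Bigl\|\int\phi(G^{-1}\,\cdot\,)\,d\omega(G)\Bigr\|_2
  \leq1-\frac c{\log^2(\|\phi\|_{\Lip}+2)}.
 \end{align*}
 This is \cite[Corollary~7]{Varju} for the group $O(n)$.
\end{itemize}

Let $Z_i$ be the reflection with normal $U^{-i}e$, and let $\Gamma_k$ be generated
by $Z_0,\dots,Z_{k-1}$.
For $k\geq n$, these normals span $\R^n$, and consecutive ones have inner product
$\chi\neq0$.
An invariant subspace contains or is orthogonal to each normal, so it contains all
of them or is orthogonal to all.
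Thus $\Gamma_k$ is irreducible.

Suppose that every $\Gamma_k$ is finite.
Their orders are bounded by (A), so they eventually equal one finite group
$\Gamma_\infty$.
The matrix $U$ normalizes this group, since $U^{-1}Z_iU=Z_{i+1}$.
The normalizer of $\Gamma_\infty$ in $O(n)$ permutes the unit normals of its
reflections, which span $\R^n$.
It is therefore finite, and it contains $\Gamma$.
Conversely, if $\Gamma$ is finite, so is every $\Gamma_k\subset\Gamma$.
In that case, (A) leaves finitely many choices of $\Gamma_\infty$, $U$, and $e$ up
to orthogonal conjugacy.
The unstable poles are the eigenvalues of $U\{I+(M-1)ee^T\}$, so the last statement
of Theorem~\ref{th,high} follows.

Now let $\Gamma$ be infinite.
Then some $\Gamma_k$, $k\geq n$, is infinite, and it is dense by (B).
Let $\omega$ be the law of a product of $k$ independent steps $U_\pm$.
Its support contains $U^k$ and $U^kZ_i$ for $0\leq i<k$.
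The support of $\tilde\omega*\omega$ thus contains every such $Z_i$, and that of
$\omega*\tilde\omega$ contains $U^kZ_iU^{-k}$.
Hence (C) applies to both $\omega$ and $\tilde\omega$.
Lifting functions by $\phi(G)=f(Ge)$, we may use it for $P^k$ and $(P^*)^k$.

The polynomials of degree at most $r\geq1$ on the sphere form an invariant space.
On it, the supremum and Lipschitz norms are at most $Cr^n$ times the $L^2$ norm.
Also, every Lipschitz function $f$ is within $C\Lip(f)/r$ of this space in the
supremum norm.
These are the standard Bernstein, Nikolskii, and Jackson inequalities; see, e.g.,
\cite{DaiXu}.
Iterating (C) on the mean-zero part of the approximating polynomial gives
\begin{align*}
 \sup\Bigl|P^jf-\int f\Bigr|\leq C\Lip(f)
 \Bigl\{\frac1r+r^n\exp\Bigl(-\frac{cj}{\log^2(r+2)}\Bigr)\Bigr\}.
\end{align*}
Taking $r=\lceil\exp(c'j^{1/3})\rceil$ with small $c'$ proves \eqref{mix}.
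The same argument applies to $P^*$.

Finally, for $t\leq s\leq1$, let $w_s(x):=s/\sqrt{s^2+\bar x^2}$.
Then $w\leq w_s\leq(s/|\bar x|)^{1/2}$, so $\int w_s\leq C\sqrt s$.
Also $\Lip(w_s)\leq1/s$.
Apply \eqref{mix} to $w_s$ with $s:=\max\{t,\exp(-cj^{1/3}/2)\}$, where $c$ is the
constant in \eqref{mix}.
We obtain
\begin{align*}
 P^jw\leq C\sqrt t+C\exp(-cj^{1/3}/4),
\end{align*}
and likewise for $P^*$.
Summing over $0\leq j\leq T$ and using $(T+1)\sqrt t\leq3$ proves
\eqref{green}.\qed

\end{document}
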